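# Relay Channel with Binary Codeword Interference Known at the Source: Only Essentially Linear Codebooks Are Harmless

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay channel with three orthogonal links is considered, in which the codewords of an external interferer are added modulo 2 to the relay's signal at the input of a noisy symmetric binary-input channel. Only the source knows the interference, non-causally, and coding may extend over many interfering codewords. A sequence of interferer codebooks of growing length $n$ is called harmless if the interference-free capacity is approached whatever the other two links are. It is shown that this happens if and only if all but a vanishing fraction of the codewords lie in $2^{o(n)}$ cosets of linear codes that are reliable on the relay-destination channel. When the two hops have equal capacities, the capacity loss is polynomially equivalent, up to a term $2/n$, to a measure of the codebook's distance from such codes. For every fixed codebook, the least source-relay capacity that permits full use of the second hop is also found. The converse rests on the polynomial Freiman-Ruzsa theorem.

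## I. Introduction

Interference caused by another user consists of codewords, and a node that knows it in advance can do better than to treat it as noise. Bakanoğlu, Erkip, Simeone and Shamai [1] developed this idea for a relay channel in which the source knows the interference and the relay does not. They exploit the codebook in two ways: the source sends the interferer's message to the relay, or the destination decodes it. Either way, some link carries the interferer's rate $R_I$. Their codebook is drawn at random, and enters the achievable rates only through $R_I$ and its symbol distribution.

An actual interferer uses one particular codebook. This paper asks *which codebooks cost nothing*.

One family suggests itself. Let the interference be added modulo 2, and let it belong to a linear code that the destination can decode. The source picks a word of the same code and sends the relay its sum with the interference. The sum is again a codeword, so it takes no more bits to describe than the word itself. When the relay transmits the sum, the interference cancels.

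We show that in the binary model this is essentially the only possibility. If any coding scheme, linear or not, removes the interference at no cost, then the interferer's codebook is essentially made of decodable linear codes.

### A. Related Work

For i.i.d. interference known at the source, Zaidi et al. [2] gave capacity bounds and introduced the idea of describing to the relay the input it should send. Song and Devroye [3] came within half a bit of the Gaussian two-hop capacity using lattices. Coding against a randomly drawn interferer codebook was studied in [4], [5] and [1]. These works do not characterize the codebooks that cause no loss.

The benefit of linear codes in networks goes back to Körner and Marton [6]; see also [7], [8]. Those results show that linear structure suffices for certain rates. To show that it is necessary, we use Marton's polynomial Freiman-Ruzsa conjecture, proved by Gowers, Green, Manners and Tao [9] and applied to Reed-Muller codes in [10].

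That theorem enters through the principle that a distribution which is spread over subspaces mixes rapidly under addition. This principle was established in [11], building on [12] and [9]; see also [13]. We claim no novelty for it, but prove the quantitative form that we need.

### B. Contributions and Organization

Section II describes the binary model and defines the *linear defect* of a codebook. Section III gives achievable rates for an arbitrary codebook. Section IV contains an upper bound, the exact source-relay capacity needed for full use of the second hop, and the main results, Propositions IV.3 and IV.4. Section V compares linear and random codebooks.

## II. System Model

We take a binary instance of the class in [1, Sec. IV]. There are three independent discrete memoryless links and no feedback.

- The source-relay link is arbitrary, with capacity $C_{SR}$.
- The source-destination link is arbitrary, with capacity $C_{SD}$. The multihop channel is the case $C_{SD}=0$.
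- The relay-destination link has as its input the modulo-2 sum of the relay's symbol and the interferer's symbol. It is symmetric: $P(y|1)=P(\pi(y)|0)$ for an involution $\pi$. Its capacity satisfies $0<C_{RD}<1$. Binary symmetric and erasure channels are examples.

The interferer has a fixed codebook of $2^{nR_I}$ words in $\mathbb F_2^n$, known to all nodes. In successive blocks of length $n$ it sends independent, uniformly chosen codewords. We write $S$ for one such codeword.

A code spans any number of blocks. The source knows its uniform message $W$ and all the interfering codewords in advance, and the relay acts causally on its received symbols. The capacity $C$ is defined as usual for vanishing average error probability. By the cut-set bound,
$$C\le C_0:=C_{SD}+\min\{C_{SR},C_{RD}\},$$
which is the capacity without interference.

Logarithms are to base 2, and $h$ is the binary entropy function. A *coset* is a translate of a linear subspace, and $U_L$ is uniform on $L$. For a random vector $V\in\mathbb F_2^n$, let $Y$ be the output of $n$ uses of the relay-destination channel with input $V$. Define the equivocations
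$$\mathrm{eq}(V)=H(V|Y),\qquad \mathrm{eq}(L)=\mathrm{eq}(U_L).$$
By symmetry, $\mathrm{eq}(V)$ and $I(V;Y)$ are unchanged when $V$ is translated. Hence, for a subspace $K$ and $U_K$ independent of $V$,
$$\mathrm{eq}(K)\le \mathrm{eq}(V+U_K)\le H(V+U_K)-I(V;Y)=\mathrm{eq}(V)+\dim K-H(V\,|\,V\bmod K).\tag{1}$$
The first inequality follows by revealing $V$ to the receiver, and the second by concavity of mutual information in the input law.

The **linear defect** of the codebook is
$$\Delta=\frac1n\min\big\{I(L;S)+\mathbb E[\mathrm{eq}(L)]\big\},\tag{2}$$
where the minimum is over random cosets $L$, jointly distributed with $S$, such that $S\in L$ almost surely. It is small when a short description places the interference in a nearly decodable coset. The choices $L=\{S\}$ and $L=\mathbb F_2^n$ give $\Delta\le\min\{R_I,1-C_{RD}\}$.

## III. Achievable Rates

The following scheme combines superposition coding with the input description of [2].

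**Proposition III.1.** *For finite-valued $T$ and any pmf $P_SP_{T|S}P_{V|T}$, let*
$$\iota=\tfrac1n I(T;S),\qquad \omega=\tfrac1n\big[I(T;S)+H(V+S|T)-I(V;Y|T)\big].$$
*Then*
$$C\ge C_{SD}+(C_{RD}-\iota)\min\Big\{1,\frac{C_{SR}}{C_{RD}+\omega}\Big\}.$$

*Proof.* Assume $\iota<C_{RD}$. The direct link carries an independent message. On the relay path, we code over $B$ blocks and split the message into $(w',w'')$, of $R'$ and $R''$ bits per block. Arbitrarily small rate margins are suppressed.

Generate $2^{Bn\iota}$ sequences $\mathbf t(j)$ i.i.d. according to $P_T$. For each $(j,w')$, generate a uniform $\mathbf u(j,w')\in\mathbb F_2^{nB}$. For each $(j,w',w'')$, generate $\mathbf v(j,w',w'')$ from $\mathbf t(j)$ through $P_{V|T}$.

The source picks $j$ such that $\mathbf t(j)$ is jointly typical with the interference $\mathbf s$. By the covering and conditional typicality lemmas [14], $(\mathbf t,\mathbf s,\mathbf v)$ is jointly typical with high probability. During the preceding $B$ blocks, the source sends the relay $j$, $w'$, and the index of $\mathbf v+\mathbf s$ among the sequences conditionally typical given $\mathbf t(j)$. The relay transmits $\mathbf u+\mathbf v+\mathbf s$, so the channel input is $\mathbf u+\mathbf v$. Repeating this many times makes the initial delay negligible.

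The destination decodes $(j,w',w'')$ by joint typicality. For a wrong pair $(j,w')$, the word $\mathbf u+\mathbf v$ is uniform and independent of the output. If only $w''$ is wrong, $\mathbf v$ is conditionally independent of the output given $(\mathbf t,\mathbf u)$. The packing lemma therefore gives the conditions
$$n\iota+R'+R''\le nC_{RD},\qquad R''\le I(V;Y|T).$$
Take $R'+R''=n(C_{RD}-\iota)$ with $R'=(nC_{RD}-n\iota-I(V;Y|T))^+$. Then $R'\le nC_{RD}-I(V;Y|T)$, so the relay must receive
$$n\iota+R'+H(V+S|T)\le n(C_{RD}+\omega)$$
bits per block. If this bound exceeds $nC_{SR}$, the relay uses the scheme in a fraction $C_{SR}/(C_{RD}+\omega)$ of the blocks. ∎

**Proposition III.2.** *For every codebook,*
$$C\ge C_{SD}+(1-2\Delta/C_{RD})\min\{C_{SR},C_{RD}\}.$$

*Proof.* Assume $\Delta<C_{RD}$. Let $T=L$ attain (2), and let $V$ be uniform on the subspace of which $L$ is a coset. Then $\iota\le\omega=\Delta$, and $(C_{RD}-\Delta)/(C_{RD}+\Delta)\ge1-2\Delta/C_{RD}$. ∎

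## IV. On the Necessity of Linear Structure

We start with an upper bound that involves a single interfering codeword.

**Proposition IV.1.** *Suppose that $C\ge C_{SD}+(1-\lambda)C_{RD}$ with $0\le\lambda\le1$, and let $\kappa=\lambda+h(\lambda/2)$. Then there are a finite-valued $A$ and $V\in\mathbb F_2^n$, with $(A,S)-V-Y$ a Markov chain, such that*
$$I(A,V;S)\le n\kappa,\tag{3}$$
$$I(A,V+S;S)+H(V|Y,A)\le n(C_{SR}-C_{RD}+\kappa).\tag{4}$$

*Proof.* See Appendix A. ∎

Sending the interferer's message to the relay, as in [1], gives full use of the second hop when $C_{SR}\ge C_{RD}+R_I$. The exact requirement is as follows.

**Proposition IV.2.** *For every codebook, $C=C_{SD}+C_{RD}$ if and only if $C_{SR}\ge C_{RD}+\Omega$, where*
$$\Omega=\frac1n\min_{V\text{ independent of }S}\big[H(V+S)-I(V;Y)\big].$$
*If the codebook is a coset $L$, then $\Omega=\mathrm{eq}(L)/n$.*

*Proof.* Sufficiency is Proposition III.1 with constant $T$. For necessity, take $\lambda=0$ in Proposition IV.1. By (3), $(A,V)$ is independent of $S$. The left side of (4) then equals $H(V+S|A)-I(V;Y|A)\ge n\Omega$. For a coset, (1) gives $n\Omega\ge\mathrm{eq}(L)$, and $V=U_L$ attains equality. ∎

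The next result is a converse to Proposition III.2.

**Proposition IV.3.** *Let $0<\lambda\le1$. If $C_{SR}\le(1+\lambda)C_{RD}$ and $C\ge C_{SD}+(1-\lambda)C_{RD}$, then*
$$\Delta\le10^4\sqrt\lambda\,\log\frac2\lambda+\frac2n.$$

*Proof.* See Appendix B. ∎

In particular, when $C_{SR}=C_{RD}$, the relative loss $\lambda=(C_0-C)/C_{RD}$ satisfies
$$\tfrac12C_{RD}\,\lambda\;\le\;\Delta\;\le\;10^4\sqrt\lambda\,\log\frac2\lambda+\frac2n\tag{5}$$
for every $n$ and every codebook. At $\lambda=0$ the right side is read as its limit.

**Proposition IV.4.** *Fix the relay-destination channel and a sequence of codebooks with $n\to\infty$. The following are equivalent.*

1. *The codebooks are harmless: $C\to C_0$ for every choice of the other two links.*
2. *$C\to C_0$ for some choice of those links with $C_{SR}=C_{RD}$.*
3. *$\Delta\to0$.*
4. *All but a fraction $o(1)$ of the codewords lie in a union of $2^{o(n)}$ cosets of linear codes, whose maximum-likelihood error probabilities on the relay-destination channel tend to zero uniformly. Different cosets may belong to different codes.*

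*Proof.* Statement 1 implies 2 trivially, 2 implies 3 by (5), and 3 implies 1 by Proposition III.2.

Assume 4. Let $L$ be the first listed coset that contains $S$, or $\mathbb F_2^n$ if there is none. Then $H(L)=o(n)$, and Fano's inequality gives $\mathbb E[\mathrm{eq}(L)]=o(n)$. This proves 3.

Assume 3. Let $L$ attain (2), and put $\epsilon=\sqrt{\Delta+1/n}$. Call $(L,S)$ good if $\mathrm{eq}(L)\le\epsilon n$ and $P_{L|S}(L|S)\le2^{\epsilon n}P_L(L)$. The positive part of the information density has mean at most $I(L;S)+1$. By Markov's inequality, the pair is therefore good with probability at least $1-2\epsilon$.

Let $p(s)$ be the probability of a good pair given $S=s$. A coset drawn from $P_L$ contains $s$ and has equivocation at most $\epsilon n$ with probability at least $p(s)2^{-\epsilon n}$. The probability that $\lceil2^{2\epsilon n}\rceil$ independent draws all fail is at most $1-p(s)+\exp(-2^{\epsilon n})$. Hence some $2^{o(n)}$ cosets, each of equivocation at most $\epsilon n$, cover all but a fraction $o(1)$ of the codewords.

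Use one of these cosets as a channel code. With probability at least $1-\sqrt\epsilon$, the transmitted word has posterior probability at least $2^{-\sqrt\epsilon n}$, and at most $2^{\sqrt\epsilon n}$ words do. A decoder that is told the values of $\lceil2\sqrt\epsilon n\rceil$ random parity checks thus errs with probability at most $\sqrt\epsilon+2^{-\sqrt\epsilon n}=o(1)$. Fix checks that achieve this. They split the coset into $2^{o(n)}$ cosets of one subcode, which by symmetry all have the same error probability. This proves 4. ∎

*Remark IV.1.* Appendix A uses reliability only through Fano's inequality. So statement 4 is also necessary for approaching $C_0$ at $C_{SR}=C_{RD}$ when the code spans a single interfering codeword, as in the formulation of [1].

## V. Examples

Fix $0<R_I<C_{RD}$. In both of the following ensembles the codewords are uniform and pairwise independent.

### A. Random Coset Codes

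A randomly shifted random linear code of rate $R_I$ has exponentially small expected error probability [15, Sec. 6.2]. It is therefore almost surely harmless. Its subcodes are harmless too, including nonlinear ones such as those of constant composition.

### B. Independently Drawn Codewords

Now draw the codewords independently, as in [1]. Let $\epsilon=(1-C_{RD})/2$. For large $n$, a reliable coset has dimension at most $(1-\epsilon)n$.

By the Chernoff bound, a given coset of such a dimension contains
$$t=\max\{3n^2,\,6\cdot2^{n(R_I-\epsilon)}\}$$
or more codewords with probability at most $2^{-t}$. There are at most $2^{n^2+n}$ cosets. Almost surely, for large $n$, every reliable coset therefore holds an exponentially small fraction of the codebook.

Statement 4 then fails along every subsequence. At $C_{SR}=C_{RD}$ the capacity stays bounded away from $C_0$, however small the fixed rate $R_I$ is.

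## VI. Conclusion

In the binary relay channel studied here, the capacity is not determined by the interferer's rate and the pairwise statistics of its codewords. The interference is harmless exactly when its codebook is essentially covered by subexponentially many cosets of reliable linear codes. We leave open whether the square root in (5) can be removed, and whether lattices play the same role in the Gaussian model.

## Appendix A: Proof of Proposition IV.1

Consider a reliable code of rate $C_{SD}+(1-\lambda)C_{RD}-o(1)$ over $B$ blocks. Put $N=nB$ and omit terms $o(N)$. Let $\mathbf S$ be the interference, $\mathbf X$ the relay's signal, $\mathbf V=\mathbf X+\mathbf S$, and $\mathbf Y$ the resulting output. Let $\mathbf Y'$ be the output of the direct link, and set $M=(W,\mathbf Y')$.

Since $W$ is independent of $\mathbf S$, we have $I(W;\mathbf Y')+I(M;\mathbf S)=I(W,\mathbf S;\mathbf Y')\le NC_{SD}$. Fano's inequality then gives
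$$I(M;\mathbf Y)-I(M;\mathbf S)\ge N(1-\lambda)C_{RD}.\tag{6}$$
Also $I(M;\mathbf Y)+I(\mathbf V;\mathbf Y|M)=I(\mathbf V;\mathbf Y)\le NC_{RD}$, so
$$I(\mathbf V;\mathbf Y|M)+I(M;\mathbf S)\le N\lambda C_{RD}.\tag{7}$$

We next argue as in [16]. Let $q_i\le1/2$ be the smaller conditional probability of the $i$th bit of $\mathbf V$, given $M$ and the earlier bits. By concavity, an input bit with probabilities $(q_i,1-q_i)$ conveys at least $2q_iC_{RD}$. Conditioning each output on the earlier inputs gives $I(\mathbf V;\mathbf Y|M)\ge2C_{RD}\sum_i\mathbb E q_i$. By (7) and Jensen's inequality,
$$H(\mathbf V|M)=\sum_i\mathbb E\,h(q_i)\le Nh(\lambda/2).$$
Consequently,
$$I(\mathbf V;\mathbf S)\le I(M;\mathbf S)+I(\mathbf V;\mathbf S|M)\le N\kappa.\tag{8}$$

Data processing on the source-relay link gives $I(M,\mathbf S;\mathbf X)\le NC_{SR}$. Thus $H(\mathbf X)\le NC_{SR}+H(\mathbf V|M,\mathbf S)$. Combining this with (6) and the first inequality of (8),
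$$H(\mathbf X)-I(\mathbf V;\mathbf Y)+I(\mathbf V;\mathbf S)\le NC_{SR}-N(1-\lambda)C_{RD}+H(\mathbf V|M)\le N(C_{SR}-C_{RD}+\kappa).\tag{9}$$

Now let subscripts denote blocks, and put $A_b=(X_1,\dots,X_{b-1},Y_{b+1},\dots,Y_B)$. Then $(A_b,S_b)-V_b-Y_b$ is a Markov chain. Telescoping gives
$$H(\mathbf X)-H(\mathbf Y)=\sum_b\big[H(X_b|A_b)-H(Y_b|A_b)\big].$$
Add $H(\mathbf Y|\mathbf V)=\sum_bH(Y_b|V_b,A_b)$ and use $H(X_b|A_b,S_b)=H(V_b|A_b,S_b)$. This yields
$$H(\mathbf X)-I(\mathbf V;\mathbf Y)=\sum_b\big[I(A_b,X_b;S_b)-I(A_b,V_b;S_b)+H(V_b|Y_b,A_b)\big].\tag{10}$$
Since the $S_b$ are independent,
$$\sum_bI(A_b,V_b;S_b)\le\sum_bI(\mathbf V,\mathbf Y,S_1,\dots,S_{b-1};S_b)=I(\mathbf V;\mathbf S).\tag{11}$$

Choose $b$ uniformly and set $A=(b,A_b)$, $V=V_b$, $S=S_b$. Then (8) and (11) give (3), and (9)-(11) give (4), up to vanishing terms. The support lemma [14] bounds the alphabet of $A$ in terms of $n$ alone, so compactness removes those terms. ∎

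## Appendix B: Proof of Proposition IV.3

For $0<\gamma\le1$, call a pmf $\mu$ on an $\mathbb F_2$-space *$\gamma$-spread* if $\mu(L)\le2^{-\gamma\,\mathrm{codim}L}$ for every coset $L$. Write $\mu^{*r}$ for the $r$-fold convolution. Put $c_0=10^{-6}$ and $\theta_k=(1+c_0\gamma)^{-k}$. The following is proved in Appendix C.

**Lemma B.1.** *If $\mu$ is $\gamma$-spread on a space of dimension $m$, then $\max_x\mu^{*2k}(x)\le2^{-(1-\theta_k)m}$ for all $k\ge1$.*

We use it to pass decodability from $V$ to cosets that contain $S$.

**Lemma B.2.** *Let $V,S\in\mathbb F_2^n$ have any joint law, and let $0<\gamma\le1$ and $k\ge1$. There is a coset $L\ni S$, determined by $S$, such that $H(L)\le\gamma n+2$ and*
$$\mathbb E[\mathrm{eq}(L)]\le\mathrm{eq}(V)+\theta_kn+k\big[I(V;S)+I(V+S;S)\big].$$

*Proof.* We use a greedy partition of the type in [17]. Let $\mathcal R_1$ be the support of $S$. While $\mathcal R_j$ is nonempty, choose a coset $L_j$ that maximizes $\Pr[S\in\mathcal R_j\cap L]\,2^{\gamma\,\mathrm{codim}L}$, and put $\mathcal R_{j+1}=\mathcal R_j\setminus L_j$. Let $J$ be the step at which $S$ is removed, and let $L=L_J$.

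Comparison with the whole space gives $\Pr[J=j]\ge2^{-\gamma n}\Pr[J\ge j]$. Therefore
$$H(L)\le H(J)\le\gamma n+\int_0^1\log(1/u)\,du\le\gamma n+2.$$

Condition on $J=j$, and write $L_j=s_0+K$. Let $\mu$ be the conditional law of $S$. By maximality, its translate by $s_0$ is $\gamma$-spread on $K$. Let $\alpha=I(V;S)+I(V+S;S)$, computed under this conditioning.

Form a Markov chain $Z_0,\dots,Z_{2k}$ whose consecutive pairs are distributed alternately as $(V,V+S)$ and $(V+S,V)$. Given the past, the increment $Z_{i-1}+Z_i$ has average divergence from $\mu$ equal to $I(V;S)$ for odd $i$, and to $I(V+S;S)$ for even $i$. By the chain rule and data processing, the law of $Z_0+Z_{2k}$ given $Z_0$ has average divergence at most $k\alpha$ from $\mu^{*2k}$. The shift $s_0$ cancels in an even convolution, so Lemma B.1 gives
$$H(Z_{2k}|Z_0)\ge\mathbb E\big[-\log\mu^{*2k}(Z_0+Z_{2k})\big]-k\alpha\ge(1-\theta_k)\dim K-k\alpha.$$

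Now $Z_{2k}$ is distributed as $V$ and is congruent to $Z_0$ modulo $K$. Hence $H(V|V\bmod K)\ge H(Z_{2k}|Z_0)$, and (1) gives
$$\mathrm{eq}(L_j)\le H(V|Y,J=j)+\theta_kn+k\alpha.$$
Average over $j$. Since $J$ is a function of $S$, conditioning on it increases neither mutual information. Finally, $H(V|Y,J)\le\mathrm{eq}(V)$. ∎

To prove the proposition, take $(A,V)$ from Proposition IV.1 and apply Lemma B.2 given each value of $A$. The resulting coset satisfies $I(L;S)\le I(A;S)+\gamma n+2$. Thus
$$n\Delta\le\gamma n+2+\theta_kn+I(A;S)+H(V|Y,A)+k\big[I(V;S|A)+I(V+S;S|A)\big].$$
Using $k\ge1$, (3), (4) and $C_{SR}-C_{RD}\le\lambda$, we obtain
$$\Delta\le\gamma+\theta_k+k(2\kappa+\lambda)+2/n.$$

Put $\ell=\log(2/\lambda)\ge1$. Since $h(\lambda/2)\le\lambda\ell$, we have $2\kappa+\lambda\le5\lambda\ell$. Choose $\gamma=10^3\sqrt\lambda\,\ell$ and $k=\lceil10^3/\sqrt\lambda\rceil$. If $\gamma>1$, the claim follows from $\Delta\le1$. Otherwise,
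$$\theta_k\le2^{-c_0\gamma k}\le2^{-\ell}\le\gamma,\qquad 5k\lambda\ell\le6\gamma.$$
Hence $\Delta\le8\gamma+2/n$. ∎

## Appendix C: Proof of Lemma B.1

For pmfs $P,P'$ on a finite $\mathbb F_2$-space, the Ruzsa distance is
$$d(P,P')=H(P*P')-\tfrac12H(P)-\tfrac12H(P').$$
It satisfies the triangle inequality. We use the following result.

**Theorem** ([9, Theorem 1.8]). *For any $P,P'$ there is a subspace $K$ with $d(P,U_K)\le6\,d(P,P')$.*

Let $E$ be the space that carries $\mu$.

**Step 1: if $r\gamma\ge804$, then $\max\mu^{*r}\le2^{-2m/3}$.**

Let $\max\mu^{*r}=\mu^{*r}(x_0)=2^{-\rho}$. Let $\mathbf X=(X_1,\dots,X_r)$ have the law $\mu^{\otimes r}$ conditioned on $\sum_iX_i=x_0$, so that $D(P_{\mathbf X}\|\mu^{\otimes r})=\rho$.

For $a\in\mathbb F_2^r$, put $\Sigma_a=\sum_ia_iX_i$. This sum is a function of the $X_i$ with $a_i=1$, and also of those with $a_i=0$. Its entropy is thus at most the mutual information between the two groups, which is at most $\rho$.

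Below, $a,a',b$ are fresh independent uniform vectors in $\mathbb F_2^r$, and entropies are averaged over them. We build a random variable $T$ and a subspace $K=K(T)$ in rounds, starting from constant $T$ and $K=\{0\}$. Each round reduces $H(\Sigma_a\bmod K\,|\,T)$, which is initially at most $\rho$.

To describe a round, condition on the current value of $T$ and work in $E/K$. Put $\eta=H(\Sigma_a)$ and $\delta=I(\Sigma_a;\Sigma_b)$. Append $(b,\Sigma_b)$ to $T$. This reveals $\eta$ bits about $\mathbf X$ and lowers $\eta$ to $\eta-\delta$. If $\delta\ge\eta/200$, the round ends.

Otherwise we enlarge $K$, using the entropic Balog-Szemerédi-Gowers argument [18]. Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\Sigma_b$, with sums $\Sigma'_a$. Then
$$Q=\Sigma_a+\Sigma'_{a'}=\Sigma_{a+b}+\Sigma'_{a'+b}$$
is a function of each of the pairs $(\Sigma_a,\Sigma'_{a'})$ and $(\Sigma_{a+b},\Sigma'_{a'+b})$. Each pair has entropy at most $2\eta$. Together they are equivalent to $(\Sigma_b,\Sigma_a,\Sigma'_{a'})$, which has entropy $3\eta-2\delta$. Hence $H(Q)\le\eta+2\delta$. Writing $P_a$ for the law of $\Sigma_a$ given $(b,\Sigma_b)$, we get
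$$\mathbb E\,d(P_a,P_{a'})=H(Q|\Sigma_b)-(\eta-\delta)\le3\delta.$$

Fix a value of $(b,\Sigma_b)$, and let $\bar d=\mathbb E_{a,a'}d(P_a,P_{a'})$. Choose $a_0$ with $\mathbb E_ad(P_a,P_{a_0})\le\bar d$, and then $a_1$ with $d(P_{a_1},P_{a_0})\le\bar d$. The theorem gives a subspace $K'$ of $E/K$ with $d(P_{a_0},U_{K'})\le6\bar d$. Thus $\mathbb E_ad(P_a,U_{K'})\le7\bar d$.

Replace $K$ by the preimage of $K'$, and let $\eta'=H(\Sigma_a\bmod K'\,|\,\Sigma_b)$. Averaging the identity
$$2d(P,U_{K'})=2H(P\bmod K')+\dim K'-H(P)$$
gives
$$2\eta'+\mathbb E\dim K'-(\eta-\delta)\le42\delta.$$
Since $\eta-\delta\le\eta'+\mathbb E\dim K'$ and $\delta<\eta/200$, it follows that
$$\eta'\le42\delta\le\eta/2,\qquad \mathbb E\dim K'\le\eta+41\delta-2\eta'\le\tfrac54(\eta-\eta').$$

In either kind of round, $\eta$ falls by at least $\eta/200$. The information revealed is at most 200 times the fall, and the expected dimension added is at most $5/4$ times the fall. Averaging over $T$ and summing over rounds, we have at all times
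$$I(T;\mathbf X)\le200\rho,\qquad \mathbb E\dim K\le\tfrac54\rho,$$
while $H(\Sigma_a\bmod K\,|\,T)\to0$. Each $X_i$ is the sum of $\Sigma_a$ and the sum obtained by flipping $a_i$. Hence $H(\mathbf X\bmod K\,|\,T)\to0$ as well.

By spreadness, $\mu^{\otimes r}$ gives each value of $\mathbf X\bmod K$ probability at most $2^{-r\gamma(m-\dim K)}$. Data processing for divergence, applied given $T$, therefore yields
$$r\gamma(m-\mathbb E\dim K)\le H(\mathbf X\bmod K\,|\,T)+I(T;\mathbf X)+\rho.$$
In the limit, $r\gamma(m-\frac54\rho)\le201\rho$. For $r\gamma\ge804$ this gives $\rho\ge2m/3$.

**Step 2: a correlation bound.**

Let $\hat\mu(\xi)=\sum_x\mu(x)(-1)^{\langle\xi,x\rangle}$. We claim that if $\nu$ is $\beta$-spread on the dual space $E^*$, then
$$\mathbb E_\nu\,\hat\mu^2\le2^{-c_0\gamma\beta m}.\tag{12}$$
Choose even integers $s\in[804/\gamma,806/\gamma]$ and $t\in[804/\beta,806/\beta]$. Applying Jensen's inequality twice, as in [19], and then Step 1 twice,
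$$(\mathbb E_\nu\hat\mu^2)^{st/2}\le(\mathbb E_\nu\hat\mu^s)^t=(\mathbb E_{\mu^{*s}}\hat\nu)^t\le\mathbb E_{\mu^{*s}}\hat\nu^t\le2^{-2m/3}\sum_x\hat\nu(x)^t=2^{m/3}\nu^{*t}(0)\le2^{-m/3}.$$
Since $2/(3\cdot806^2)\ge c_0$, (12) follows.

**Step 3: exponential decay.**

Assume $m\ge1$, and put $g=\hat\mu^2$. Let $\beta_k\in[0,1]$ be the least number such that
$$\sum_{\xi\in F}g(\xi)^k\le2^{\beta_k\dim F}$$
for all subspaces $F\subseteq E^*$, with $\beta_0=1$.

Suppose that $\beta=\beta_{k+1}>0$, and let $F\ne\{0\}$ attain equality. Then $\nu=2^{-\beta\dim F}g^{k+1}$ is a pmf on $F$. The function $g^{k+1}$ is the Fourier transform of a pmf, so its sum over a coset is at most its sum over the corresponding subspace. Hence $\nu$ is $\beta$-spread on $F$.

The projection of $\mu$ onto $E/F^\perp$ is $\gamma$-spread, and its transform is $\hat\mu|_F$. By Jensen's inequality and (12),
$$2^{\beta_k\dim F}\ge\sum_Fg^k\ge2^{\beta\dim F}\,\mathbb E_\nu[1/g]\ge2^{\beta(1+c_0\gamma)\dim F}.$$
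Thus $\beta_{k+1}\le\beta_k/(1+c_0\gamma)$, which also holds if $\beta_{k+1}=0$. It follows that $\beta_k\le\theta_k$, and Fourier inversion gives
$$\mu^{*2k}(x)\le2^{-m}\sum_{\xi\in E^*}g(\xi)^k\le2^{-(1-\theta_k)m}.\qquad∎$$
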